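# SPLINE VERSUS COORDINATE-FREE ESTIMATORS IN THE FUNCTIONAL LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the regression of a scalar on a random curve, ridge regression, principal components regression (PCR) and partial least squares are coordinate-free: they commute with orthogonal transformations of the curves. We determine what this costs. Let the noise and the curves be Gaussian, with a covariance operator that is elliptic of order $-2s$, $s>1/2$, as for Matérn processes and their smooth deformations. At every functional coefficient of Hölder smoothness $p>s+1/2$, outside a subspace of codimension at least two, every coordinate-free estimator has integrated squared error at least of order $n^{-1/2}$ and prediction error at least of order $n^{-(4s+1)/(4s+2)}$. PCR attains both bounds. Coordinate-free estimators can reach the minimax rates when $p<s+1/2$, and all of them lose a power of $n$ when $p>s+1/2$. Under the same assumptions, smoothing afterwards removes the loss. With a suitable number of knots, the spline projection of PCR with many components, and even of the minimum norm interpolator, is rate-minimax for every $p$. The lower bounds rest on the fact that a few principal components cannot concentrate near an endpoint.

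**Key words and phrases:** Equivariance, functional linear model, minimax rates, partial least squares, principal components regression, splines.

## 1. Introduction

A near infrared spectrum, or a year of temperature readings, is a curve from which one often wants to predict a scalar. The usual model is

$$Y=\int_0^1\alpha(t)X(t)\,dt+\varepsilon, \tag{1}$$

where $\alpha$ is to be estimated from independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$.

Two families of estimators compete. Ridge regression (RR), principal components regression (PCR) and partial least squares (PLS), surveyed by Frank and Friedman (1993), treat a curve as a vector in a Hilbert space. Hastie and Mallows (1993) objected that this discards the order of the abscissae, and proposed to force $\alpha$ to be smooth. Frank and Friedman replied that this might help when the curves are rough. Cardot, Ferraty and Sarda (2003) studied a penalized B-spline estimator and smooth principal components regression (SPCR), which projects the PCR estimator on a spline space. They obtained upper bounds, but these do not rank the methods. Is there a provable gain from using smoothness? If so, is it enough to smooth at the end?

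Later theory treats the two families under different assumptions. Cai and Hall (2006) and Hall and Horowitz (2007) show that PCR is optimal when the coefficients of $\alpha$ on the principal components decay at a prescribed rate. Crambes, Kneip and Sarda (2009), Yuan and Cai (2010) and Cardot and Johannes (2010) obtain optimal rates for spline, kernel and series estimators over smoothness classes. Cai and Yuan (2012) stress that PCR can be inefficient when the principal components are badly aligned with the class, and Brunel, Mas and Roche (2016) note that it inherits the roughness and boundary values of the curves. These works do not say how well a given smooth function is aligned with the principal components of a standard process. Nor do they exclude that a nonlinear method, such as PLS or a selection of components, could make up for poor alignment.

We answer both questions for Gaussian noise and Gaussian curves whose covariance operator is elliptic of order $-2s$, in the sense of (H.1) and (H.2) below. Such curves have about $s-1/2$ derivatives. They need not be stationary, and no spacing of the eigenvalues is assumed.

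- No coordinate-free estimator, linear or not, estimates a typical smooth $\alpha$ faster than $n^{-1/4}$ in $L^2$ norm. The bound holds at each fixed $\alpha$ outside an exceptional subspace, and its exponent depends neither on $s$ nor on the smoothness of $\alpha$.
- Using smoothness gains a power of $n$ in the minimax risk exactly when $\alpha$ has more than $s+1/2$ derivatives, that is, when it is more than one derivative smoother than the curves.
- SPCR obtains the whole gain, provided that it keeps many components.

Boundary effects are known to limit smoothing splines (Rice and Rosenblatt (1983)), and an extra half derivative appears for surface splines in Johnson (1998). Schaback (2018) and Karvonen, Santin and Wenzel (2025) relate fast convergence of kernel approximations to hidden boundary conditions. Those results concern particular linear schemes. To bound all coordinate-free estimators we must show that the boundary effect is spread over a positive proportion of the principal components, which are not known explicitly. This is the main step. The passage from symmetry to a lower bound is classical; see Ng (2004) for rotation invariance.

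Section 2 gives the assumptions and the expansion theorem. Coordinate-free estimators are treated in Section 3 and SPCR in Section 4. Section 5 is devoted to Brownian motion, which violates (H.1). Proofs are collected in Section 6.

## 2. The Model and Its Principal Components

Let $I=[0,1]$ and $H=L^2(I)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Elements of $H$ are extended by zero to $\mathbb R$. Throughout, $X$ is centered and entirely observed, $E\|X\|^2<\infty$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. The covariance operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and an orthonormal basis of eigenfunctions $v_j$. We put $\alpha_j=\langle\alpha,v_j\rangle$. Prediction error is measured by $\|x\|_\Gamma^2=\langle\Gamma x,x\rangle$.

Let $\mathcal Fu(\xi)=\int e^{-it\xi}u(t)dt$, and let $W^r$ be the Sobolev space on $\mathbb R$ with norm

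$$|u|_r^2=\frac1{2\pi}\int(1+\xi^2)^r|\mathcal Fu(\xi)|^2d\xi .$$

The bracket also denotes the duality of $W^r$ and $W^{-r}$. We write $D$ for differentiation and $[A,B]=AB-BA$. For some $s>1/2$, we consider the following assumptions.

(H.1) $\|x\|_\Gamma\asymp|x|_{-s}$ for $x\in H$.

(H.2) There is a bounded symmetric operator $A:W^{-s}\to W^s$ with $\langle Ax,y\rangle=\langle\Gamma x,y\rangle$ for $x,y\in H$. The commutator $\dot A=[D,A]$ is bounded from $W^{-s}$ to $W^s$, and $[A,\chi]$ is bounded from $W^{-s}$ to $W^{s+1}$ for every $\chi\in C_c^\infty(\mathbb R)$.

(H.3) $X$ is Gaussian.

**Remark 1.** Conditions (H.1) and (H.2) hold for a stationary process whose spectral density satisfies $f(\xi)\asymp(1+|\xi|)^{-2s}$ and $|f'(\xi)|\le C(1+|\xi|)^{-2s-1}$. Here $A$ is the Fourier multiplier associated with $f$, so $\dot A=0$. The bound on $[A,\chi]$ follows from Young's inequality and

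$$|f(\xi)-f(\zeta)|\le C(1+|\xi-\zeta|)^{2s+2}(1+|\xi|)^{-s-1}(1+|\zeta|)^{-s}.$$

This covers Matérn processes of every order and rational spectral densities without real zeros. By the symbolic calculus, (H.2) also holds for pseudodifferential operators of class $S^{-2s}_{1,0}$. Thus both conditions hold for $a(t)Z(\gamma(t))$, where $Z$ is Matérn and $a,\gamma$ are smooth with $a>0$ and $\gamma'>0$. They are preserved by adding an independent process $Z_1$ with $E|Z_1|_{s+1}^2<\infty$.

For $p=p'+\nu$, with $p'\ge0$ an integer and $0<\nu\le1$, let $C^p$ be the space of functions on $I$ whose derivative of order $p'$ is $\nu$-Hölder. It carries its usual norm, and $C^p(L)$ is its ball of radius $L>0$. Put $p^*=s+1/2$, $\bar p=\min(p,p^*)$ and

$$a_n(p)=n^{-2p/(2p+2s+1)},\qquad b_n(p)=n^{-(2p+2s)/(2p+2s+1)}. \tag{2}$$

Then $a_n(p^*)=n^{-1/2}$ and $b_n(p^*)=n^{-(4s+1)/(4s+2)}$. Positive constants $c,C$ may change from line to line. They never depend on the sample size or on the numbers of components and knots.

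**Theorem 2.1.** *Assume* (H.1) *and* (H.2).

(i) *If $p\ne p^*$, then $\sum_{j>K}\alpha_j^2\le CL^2K^{-2\bar p}$ for all $\alpha\in C^p(L)$ and $K\ge1$.*

(ii) *If $p>p^*$, then*
$$\mathcal N=\Big\{\alpha\in C^p:\ \sum_{j>K}\alpha_j^2=o(K^{-2s-1})\Big\}$$
*is a closed subspace of codimension at least two. When $\dot A=0$, it contains no nonzero affine function.*

(iii) *If $p>p^*$ and $\alpha\in C^p\setminus\mathcal N$, there is $c>0$ such that, for all large $K$,*
$$\#\{j:\ cK<j\le K,\ |\alpha_j|\ge cK^{-s-1}\}\ \ge\ cK .$$

By (iii), keeping the largest coefficients gives no better order of approximation than keeping the first ones.

**Remark 2.** Take the Ornstein-Uhlenbeck covariance $e^{-|t-u|}/2$, for which $s=1$, and let $p\ge2$. If $\alpha'(0)=\alpha(0)$ and $\alpha'(1)=-\alpha(1)$, then $\alpha=\Gamma(\alpha-\alpha'')$, so $\alpha\in\mathcal N$. By (ii), these two equations describe $\mathcal N$ exactly. The number two therefore cannot be increased.

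**Remark 3.** The theorem of Hall and Horowitz (2007) on PCR assumes $\lambda_j-\lambda_{j+1}\ge cj^{-a-1}$ and $|\alpha_j|\le Cj^{-b}$ with $b>a/2+1$. Under (H.1) we have $\lambda_j\asymp j^{-2s}$ (Lemma 6.1), which forces $b>s+1$. For the processes considered here, these assumptions fail at every smooth $\alpha$ outside $\mathcal N$. For a Matérn process they fail at $\alpha\equiv1$.

## 3. Coordinate-Free Estimators

An estimator $\widehat\alpha$ is called *coordinate-free* if, for every orthogonal transformation $O$ of $H$,

$$\widehat\alpha(OX_1,Y_1,\dots,OX_n,Y_n)=O\,\widehat\alpha(X_1,Y_1,\dots,X_n,Y_n). \tag{3}$$

This holds for every estimator $\sum_ic_iX_i$ whose weights are functions of the responses and of the products $\langle X_i,X_l\rangle$. RR, PCR and PLS are of this form, also when tuned by cross validation or generalized cross validation. So are thresholding and subset selection of principal components, and gradient descent started at zero.

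Let $\Gamma_n x=n^{-1}\sum_i\langle X_i,x\rangle X_i$ have eigenelements $(\widehat\lambda_j,\widehat v_j)$. For $K\le n$,

$$\widehat\alpha_{PCR}=\sum_{j=1}^K\frac{n^{-1}\sum_iY_i\langle X_i,\widehat v_j\rangle}{\widehat\lambda_j}\,\widehat v_j . \tag{4}$$

**Theorem 3.1.** *Assume* (H.1)–(H.3).

(i) *Let $p>p^*$, $\alpha\in C^p\setminus\mathcal N$ and $\eta>0$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every coordinate-free estimator satisfies*

$$P\big(\|\widehat\alpha-\alpha\|^2\ge cn^{-1/2}\big)\ge1-\eta,\qquad P\big(\|\widehat\alpha-\alpha\|_\Gamma^2\ge cn^{-\frac{4s+1}{4s+2}}\big)\ge1-\eta. \tag{5}$$

(ii) *Let $p\ne p^*$ and $K\asymp n^{1/(2\bar p+2s+1)}$. Uniformly over $C^p(L)$,*
$$E\|\widehat\alpha_{PCR}-\alpha\|^2=O(a_n(\bar p)),\qquad E\|\widehat\alpha_{PCR}-\alpha\|_\Gamma^2=O(b_n(\bar p)).$$

(iii) *If $p>p^*$ and $\alpha\in\mathcal N$, these risks are $o(a_n(p^*))$ and $o(b_n(p^*))$ for a suitable sequence $K$.*

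Thus the orders in (5) are exact, and $\mathcal N$ is exactly the set on which they can be beaten.

**Remark 4.** The proof of (i) uses (3) only for transformations that change the signs of some $v_j$. The bound therefore survives if the statistician is given $\Gamma$, $\sigma$ and all the $|\alpha_j|$. In (i), (H.3) may be replaced by invariance of the law of $X$ under these sign changes. This covers elliptical laws and independent symmetric scores.

The estimation rate in (5) does not improve as $s$ grows. A version of the obstruction persists for infinitely smooth stationary curves, with no further condition on the spectrum.

**Theorem 3.2.** *Let $X$ be the restriction to $I$ of a stationary Gaussian process with an infinitely differentiable covariance function. Let $\alpha$ be a nonconstant polynomial and $\delta>0$. Then no sequence of coordinate-free estimators satisfies $E\|\widehat\alpha-\alpha\|^2=O(n^{-1/2-\delta})$.*

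## 4. Smoothing after Principal Components Regression

Let $S_{qk}$ be the space of splines of degree $q$ on $I$ with $k-1$ equispaced simple interior knots, and let $S_k$ be the orthogonal projection of $H$ on it. The SPCR estimator of Cardot, Ferraty and Sarda (2003) is $\widehat\alpha_{SPCR}=S_k\widehat\alpha_{PCR}$.

**Theorem 4.1.** *Assume* (H.1) *and* (H.3). *Let $p>0$, $q\ge\max(p,s)$ and $k\asymp n^{1/(2p+2s+1)}$. Uniformly over $\alpha\in C^p(L)$ and $n^{1/(2s)}\le K\le n$,*
$$E\|\widehat\alpha_{SPCR}-\alpha\|^2=O(a_n(p)),\qquad E\|\widehat\alpha_{SPCR}-\alpha\|_\Gamma^2=O(b_n(p)).$$
*These are the minimax orders over $C^p(L)$ among all estimators.*

The orders (2) are familiar under conditions like (H.1); see Cardot and Johannes (2010). The new point is that SPCR attains them. Theorems 3.1 and 4.1 together give the comparison of the two families.

**Corollary 4.1.** *Assume* (H.1)–(H.3) *and $p\ne p^*$. The minimax risks over $C^p(L)$ have the following exact orders.*

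| | Estimation | Prediction | Attained by |
|---|---|---|---|
| All estimators | $a_n(p)$ | $b_n(p)$ | SPCR |
| Coordinate-free estimators | $a_n(\min(p,s+\frac12))$ | $b_n(\min(p,s+\frac12))$ | PCR |

For $p=p^*$, inclusion of the Hölder balls shows that the two minimax risks differ by less than any power of $n$.

**Remark 5.** For $K=n$, (4) is the function of minimum norm that fits the responses exactly. Interpolating the data and then smoothing is therefore rate-optimal. In this regime the number of knots does all the regularization.

**Remark 6.** For bounded curves with $\lambda_j=cj^{-2s}$, the bound of Cardot, Ferraty and Sarda (2003, equation (24)) on $\|\widehat\alpha_{SPCR}-\alpha\|_\Gamma^2$ is of order $n^{-(2s-1)/(10s+3)}$. This is $n^{-1/13}$ when $s=1$. Under our different assumptions, the order for $s=1$ is $n^{-(2p+2)/(2p+3)}$. Our choice of $k$ depends on $p$ and $s$; data-driven choices are not studied here.

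## 5. The Brownian Design

The simulations of Cardot, Ferraty and Sarda (2003) use Brownian motion. Since $X(0)=0$, the lower bound in (H.1) fails. Coordinate-free estimators then do worse, and smoothing at the end no longer suffices. Let $\widehat\alpha_{LS}$ be the least squares estimator over $S_{qk}$, that is, their B-spline estimator with no penalty.

**Proposition 5.1.** *Let $X$ be a standard Brownian motion and $q\ge p\ge2$.*

(i) *If $\alpha\in C^p$ and $\alpha(0)\ne0$, then* (5) *holds with the orders $n^{-1/4}$ and $n^{-3/4}$.*

(ii) *If $\alpha$ is a nonzero constant, then $E\|\widehat\alpha_{SPCR}-\alpha\|^2\ge cn^{-2/3}$ for all nonrandom $K\le n$ and $k\ge1$.*

(iii) *For $k\asymp n^{1/(2p+3)}$, the two risks of $\widehat\alpha_{LS}$ are $O(n^{-2p/(2p+3)})$ and $O(n^{-(2p+2)/(2p+3)})$, uniformly over $C^p(L)$.*

For $p>3$, fitting splines directly thus beats SPCR by a power of $n$ in maximal estimation risk. This gives some asymptotic support to the preference for direct spline fitting that those authors drew from their experiments.

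## 6. Proofs

Sums over $R$ run over $R=1,2,4,\dots$. We write $U_hu(t)=u(t-h)$.

### 6.1. Splines and eigenvalues

**Lemma 6.1.** *Assume* (H.1) *and $q\ge s$. For $x\in H$ and $z\in S_{qk}$,*

$$\|x-S_kx\|_\Gamma\le Ck^{-s}\|x-S_kx\|,\qquad\|z\|\le Ck^s\|z\|_\Gamma,\qquad\|S_kx\|_\Gamma\le C\|x\|_\Gamma. \tag{6}$$

*Moreover $\lambda_j\asymp j^{-2s}$.*

**Proof.** Let $\|\cdot\|_{(r)}$ be the quotient norm on restrictions to $I$ of elements of $W^r$. For $0\le r\le q$,

$$\|u-S_ku\|\le Ck^{-r}\|u\|_{(r)},\qquad\|S_ku\|_{(r)}\le Ck^r\|u\|,\qquad\|S_ku\|_{(r)}\le C\|u\|_{(r)}.$$

These bounds are trivial for $r=0$, so by interpolation it suffices to take $r=q$. The first is then the usual approximation bound (Schumaker (1981, Chapter 6)), and the second is Markov's inequality on each knot interval. For the third, apply Markov's inequality on each interval to $S_ku$ minus the Taylor polynomial of $u$ of degree $q-1$, and use the first.

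By (H.1), $\|x\|_\Gamma\asymp\sup\{\langle x,u\rangle:\|u\|_{(s)}\le1\}$. Taking $r=s$ and using the symmetry of $S_k$ gives (6). Since $\dim S_{qk}=k+q$, the min-max principle yields $\lambda_{k+q+1}\le Ck^{-2s}$ and $\lambda_{k+q}\ge ck^{-2s}$. ∎

### 6.2. Proof of Theorem 2.1

Differentiation in $h$ gives

$$U_{-h}AU_h-A=\int_0^hU_{-t}\dot AU_t\,dt. \tag{7}$$

Hence $[A,U_h]$ has norm at most $C|h|$ from $W^{-s}$ to $W^s$, and $h^{-1}[A,U_h]\to\dot A$ strongly. The operator $\dot A$ is symmetric. Also, the mean of $|e^{-ih\xi}-1|^2$ over $0\le h\le2/R$ is at least one when $|\xi|\ge R$. Thus

$$\int_{|\xi|\ge R}(1+\xi^2)^a|\mathcal Fy|^2d\xi\le2\pi\sup_{0<h\le2/R}|U_hy-y|_a^2,\qquad y\in W^a. \tag{8}$$

Let $\mathcal V$ be the closure of $H$ in $W^{-s}$. Its elements are supported in $I$, and they annihilate every function of $W^s$ that vanishes on $I$. On $\mathcal V$, the norm $\|y\|_\Gamma=\langle Ay,y\rangle^{1/2}$ is equivalent to $|y|_{-s}$, and $(\lambda_j^{-1/2}v_j)$ is an orthonormal basis. Let $P_K$ be the projection on its first $K$ elements.

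For $u\in W^s$, define $g=Gu\in\mathcal V$ by $\langle Ag,y\rangle=\langle u,y\rangle$ for all $y\in\mathcal V$. Then $|g|_{-s}\le C|u|_s$, $Ag=u$ on $I$, and

$$g=\sum_j\frac{\langle u,v_j\rangle}{\lambda_j}v_j,\qquad\|g-P_Kg\|_\Gamma^2=\sum_{j>K}\frac{\langle u,v_j\rangle^2}{\lambda_j}. \tag{9}$$

Choose $\chi_0,\chi_1\in C_c^\infty(\mathbb R)$ with sum one on $[-1,2]$, such that $\chi_0=0$ on $[3/5,\infty)$ and $\chi_1=0$ on $(-\infty,2/5]$. Put

$$g_i=\chi_ig,\qquad u_i=\chi_iu+[A,\chi_i]g,\qquad w_i=\chi_i(u-Ag).$$

Then $w_0$ vanishes on $[0,\infty)$, $w_1$ vanishes on $(-\infty,1]$, and $u_0+u_1=u$ on $[-1,2]$. Moreover

$$Ag_i=u_i-w_i,\qquad g_i=Gu_i,\qquad|u_i|_r\le C|u|_r\quad(s\le r\le s+1). \tag{10}$$

Set $e_0=-1$ and $e_1=1$. For $0<h\le1/3$, the translation $T=T_{i,h}=U_{-e_ih}$ moves $g_i$ inwards, so $Tg_i\in\mathcal V$. Expanding the square and using $g_i=Gu_i$, we get

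$$\|Tg_i-g_i\|_\Gamma^2=\langle(T^{-1}AT-A)g_i,g_i\rangle-2\langle T^{-1}u_i-u_i,g_i\rangle. \tag{11}$$

This use of localized translations follows Savaré (1998); see Borthagaray and Nochetto (2023) for nonlocal operators. Write

$$\|y\|_*=|y|_{-s}+\sup_{h\ne0}|h|^{-1/2}|U_hy-y|_{-s}.$$

**Lemma 6.2.** (i) *If $u\in W^{s+1}$, then $\|g_i\|_*^2\le C|u|_s|u|_{s+1}$.*

(ii) *If $u\in W^s$ and $M=\|g_0\|_*+\|g_1\|_*<\infty$, then $\|g-P_Kg\|_\Gamma\le CMK^{-1/2}$. The left side is $o(K^{-1/2})$ if $|U_hg_i-g_i|_{-s}=o(|h|^{1/2})$ for $i=0,1$.*

**Proof.** By (7) and (10), the right side of (11) is at most $Ch|u|_s|u|_{s+1}$. The quantity $|U_hg_i-g_i|_{-s}$ is even in $h$ and at most $C|u|_s$. This proves (i).

For (ii), take a smooth probability density $\phi$ supported in $[0,1]$, and put $x_h=\sum_i\int\phi(t)T_{i,th}g_i\,dt$. This function is supported in $I$, and $|g-x_h|_{-s}\le Mh^{1/2}$. By (8) and the decay of $\mathcal F\phi$,

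$$\|x_h\|^2\le C\sum_i\int\frac{|\mathcal Fg_i|^2}{(1+h|\xi|)^{2s}}d\xi\le CM^2\sum_R\frac{R^{2s-1}}{(1+hR)^{2s}}\le CM^2h^{1-2s}.$$

Now take $h=1/(3K)$ in

$$\|g-P_Kg\|_\Gamma\le\|g-x_h\|_\Gamma+\lambda_{K+1}^{1/2}\|x_h\|.$$

Under the additional assumption, the $R$th term of the sum acquires a factor that tends to zero as $R\to\infty$. Since $2s>1$, we get $\|x_h\|^2=o(h^{1-2s})$. Also $|g-x_h|_{-s}=o(h^{1/2})$, and the last claim follows. ∎

*Proof of Theorem 2.1* (i). By homogeneity take $L=1$. Extend $\alpha$ to $\mathbb R$, with fixed compact support and comparable Hölder norm. Applying (8) to $\alpha^{(p')}$ with $a=0$ gives $\int_{|\xi|\ge R}|\mathcal F\alpha|^2\le CR^{-2p}$.

Write $\alpha=\sum_R\alpha^R$, where $\alpha^1$ carries the frequencies $|\xi|<2$ and, for $R\ge2$, $\alpha^R$ carries $R\le|\xi|<2R$. Then $|\alpha^R|_a\le CR^{a-p}$ for each fixed $a\ge0$. By (9), Lemma 6.2 and Bessel's inequality,

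$$\Big(\sum_{j>K}\langle\alpha^R,v_j\rangle^2\Big)^{1/2}\le CR^{-p}\min\{1,(R/K)^{p^*}\}.$$

Summing over $R$ proves (i). ∎

Put $F_K=\sum_{j\le K}\lambda_j^{-1}\alpha_jv_j$. Since $\bar p<2s$, part (i) gives

$$\|F_K\|^2\le C\sum_{R\le K}R^{4s}\sum_{j\ge R}\alpha_j^2\le CK^{4s-2\bar p}. \tag{12}$$

For the rest of this subsection, let $p>p^*$ and fix $r$ with $p^*<r<\min(p,s+1)$. The extension of $\alpha$ belongs to $W^r$. For any $u\in W^r$, the same dyadic decomposition and Lemma 6.2 give

$$\|g_i\|_*\le C\sum_RR^{p^*-r}|u|_r\le C|u|_r,\qquad\|g-P_Kg\|_\Gamma\le C|u|_rK^{-1/2}. \tag{13}$$

By (8), $g_i$ and $g$ then belong to $W^{1-r}$. We can therefore define a symmetric bilinear form on $W^r$ by

$$\Omega(u,\tilde u)=\langle Du,G\tilde u\rangle+\langle D\tilde u,Gu\rangle-\langle\dot AGu,G\tilde u\rangle.$$

It is unchanged when $u$ is modified outside $[-1,2]$. The next lemma is an identity of Rellich-Pohozaev type; compare Ros-Oton and Serra (2014).

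**Lemma 6.3.** *For $u\in W^r$, the limits $Q_i(u)=\lim_{h\downarrow0}h^{-1}\|T_{i,h}g_i-g_i\|_\Gamma^2$ exist and define nonnegative quadratic forms. Moreover*

$$\lim_{h\downarrow0}h^{-1}\langle T_{i,h}w_i,g\rangle=Q_i(u),\qquad\Omega(u,u)=Q_1(u)-Q_0(u).$$

**Proof.** We have $h^{-1}(T^{\pm1}u_i-u_i)\to\pm e_iDu_i$ in $W^{r-1}$. Dividing (11) by $h$ and using (7) gives $Q_i(u)=e_i\Omega(u_i,u_i)$.

Let $\tilde u\in W^r$ and $\tilde g=G\tilde u$. Since $Tg_i\in\mathcal V$, (10) gives

$$\langle\tilde u,Tg_i\rangle=\langle ATg_i,\tilde g\rangle=\langle Tu_i-Tw_i+[A,T]g_i,\tilde g\rangle.$$

Subtracting the identity $\langle\tilde u,g_i\rangle=\langle u_i,\tilde g\rangle$, we obtain

$$\langle Tw_i,\tilde g\rangle=\langle Tu_i-u_i,\tilde g\rangle-\langle T^{-1}\tilde u-\tilde u,g_i\rangle+\langle[A,T]g_i,\tilde g\rangle.$$

Hence $h^{-1}\langle Tw_i,\tilde g\rangle\to e_i\Omega(u_i,\tilde u)$.

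Take $i=1$ and $\tilde u=u_0$. The supports of $Tw_1$ and $g_0$ are disjoint, so $\Omega(u_1,u_0)=0$. Consequently $\Omega(u_i,u)=\Omega(u_i,u_i)=e_iQ_i(u)$. Taking $\tilde u=u$ proves the first assertion, and summing over $i$ proves the second. ∎

The next two lemmas show that the boundary layer cannot be carried by a few eigenfunctions.

**Lemma 6.4.** *There is $C_0$ such that $\int_{|\xi|\ge\rho}|\mathcal Fv_j|^2d\xi\le C_0/\rho$ for all $j$ and all $\rho\ge C_0j$.*

**Proof.** It suffices to treat $V=\chi_1v_j$, the argument for $\chi_0v_j$ being its mirror image. Put $\lambda=\lambda_j$ and $B=\lambda^{-1}A-\mathrm{Id}$, a bounded symmetric operator on $L^2(\mathbb R)$. Then $Bv_j=0$ almost everywhere on $I$, and

$$BV=\chi_1Bv_j+y,\qquad y=\lambda^{-1}[A,\chi_1]v_j.$$

The first term vanishes on $(-\infty,1)$. By (H.1) and (H.2), $|V|_{-s}\le C\lambda^{1/2}$ and $|y|_{s+1}\le C\lambda^{-1/2}$.

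Consider $\kappa(h)=\langle BV,U_hV\rangle$. For $h\le0$, $U_hV$ is supported in $(-\infty,1]$. Thus $\kappa(h)=\langle y,U_hV\rangle$, and

$$|\kappa(h)-\kappa(0)|\le|h|\,|y|_{s+1}|V|_{-s}\le C|h|.$$

By symmetry of $B$, $\kappa(h)-\kappa(-h)=\lambda^{-1}\langle[A,U_h]V,V\rangle$, which is also at most $C|h|$ in modulus. So $|\kappa(h)-\kappa(0)|\le C|h|$ for all real $h$, uniformly in $j$.

Let $\varphi$ be smooth and even, with values in $[0,1]$, equal to zero on $[-1/2,1/2]$ and to one outside $(-1,1)$. Let $\Phi$ be the Fourier multiplier $\varphi(\xi/\rho)$. For $m=1,2$,

$$\Phi^m=\mathrm{Id}-\int\psi_m(t)U_{t/\rho}\,dt,$$

where $\psi_m$ is a fixed Schwartz function of integral one. It follows that

$$|\langle BV,\Phi^2V\rangle|=\Big|\int\psi_2(t)\{\kappa(0)-\kappa(t/\rho)\}dt\Big|\le C/\rho.$$

By (7), $[A,\Phi]$ has norm at most $C/\rho$ from $W^{-s}$ to $W^s$. Therefore

$$|\Phi V|_0^2=\lambda^{-1}\langle\Phi AV,\Phi V\rangle-\langle BV,\Phi^2V\rangle\le\lambda^{-1}\langle A\Phi V,\Phi V\rangle+\frac C\rho\le C\Big(\frac j\rho\Big)^{2s}|\Phi V|_0^2+\frac C\rho.$$

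When $\rho/j$ is large enough, the first term on the right is absorbed by the left side. ∎

**Lemma 6.5.** *For all $M,\delta>0$ there is $\theta>0$ with the following property. If $J\subset\{1,\dots,K\}$, $|J|\le\theta K$ and $x\in\operatorname{span}\{v_j:j\in J\}$, then*

$$\|x1_{[0,M/K]}\|\le\delta\|x\|,\qquad\|x1_{[1-M/K,1]}\|\le\delta\|x\|.$$

**Proof.** Suppose that the first inequality fails along a sequence with $\|x_m\|=1$ and $|J_m|/K_m\to0$. Lemma 6.4 and the Cauchy-Schwarz inequality give

$$\int_{|\xi|\ge C_0K_m}|\mathcal Fx_m|^2d\xi\le|J_m|/K_m\to0.$$

The functions $y_m(t)=K_m^{-1/2}x_m(t/K_m)$ have norm one in $L^2(\mathbb R)$ and vanish for $t<0$. They differ by $o(1)$ from functions $z_m$ with frequencies in $[-C_0,C_0]$.

Along a subsequence, $z_m$ converges weakly. The limit is entire and vanishes for $t<0$, so it is zero. For functions with frequencies in a fixed bounded interval, weak convergence implies bounded pointwise convergence. Hence $\int_0^My_m^2\to0$, a contradiction. The other endpoint is treated in the same way. ∎

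*Proof of Theorem 2.1* (iii). Take $u=\alpha$. If $Q_0(\alpha)=Q_1(\alpha)=0$, then $\alpha\in\mathcal N$ by Lemma 6.2 (ii) and (9). We show that otherwise the conclusion of (iii) holds. Suppose that $Q=Q_1(\alpha)>0$; the other case is symmetric.

Let $z_h=U_{-h}w_1-w_1$. Since $\langle w_1,g\rangle=0$, Lemma 6.3 gives $\langle z_h,g\rangle\ge Qh/2$ for small $h>0$. From $w_1=u_1-Ag_1$, together with $u_1\in W^{s+1/2}$, (7) and (13), we get $|z_h|_s\le Ch^{1/2}$.

The function $z_h$ vanishes on $(-\infty,1-h]$. On $I$ it therefore equals $(\mathrm{Id}-U_h)^mz_h$, where $m\ge s$ is a fixed integer. As $|1-e^{-ih\xi}|^m\le2^m|h\xi|^s$, this gives $\|z_h1_I\|\le Ch^{s+1/2}$.

We have $P_Kg=F_K$, so (13) yields $|\langle z_h,g-F_K\rangle|\le C(h/K)^{1/2}$. Take $h=M/K$, with $M$ fixed so large that this is at most $Qh/4$. Then $\langle z_h,F_K\rangle\ge Qh/4$ for large $K$. The Cauchy-Schwarz inequality and (12) give constants $c_1,C_1>0$ such that

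$$\|F_K1_{[1-M/K,1]}\|\ge3c_1K^{s-1/2},\qquad\|F_K\|\le C_1K^{s-1/2}. \tag{14}$$

Let $J=\{j\le K:|\alpha_j|\ge c_1\lambda_jK^{s-1}\}$. The terms of $F_K$ with $j\notin J$ have a sum of norm at most $c_1K^{s-1/2}$. Take $\theta$ from Lemma 6.5 with $\delta=c_1/C_1$. If $|J|\le\theta K$, the sum of the other terms has norm at most $c_1K^{s-1/2}$ on $[1-M/K,1]$, contradicting (14).

So $|J|>\theta K$. At least $\theta K/2$ elements of $J$ exceed $\theta K/2$, and each satisfies $|\alpha_j|\ge c_1\lambda_KK^{s-1}\ge cK^{-s-1}$. ∎

*Proof of Theorem 2.1* (ii). The subspace $\mathcal N$ is closed by (i). The conclusion of (iii) is incompatible with $\alpha\in\mathcal N$, so the preceding proof shows that $\mathcal N=\{\alpha\in C^p:Q_0(\alpha)=Q_1(\alpha)=0\}$. Since the $Q_i$ are nonnegative, the Cauchy-Schwarz inequality and Lemma 6.3 give $\Omega(\alpha,\cdot)=0$ for $\alpha\in\mathcal N$. Thus $\mathcal N$ meets trivially any plane on which $\Omega$ is nondegenerate.

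Let $u_\pm\in C_c^\infty(\mathbb R)$ equal $e^{\pm at}$ on $[-1,2]$. Then

$$\Omega(u_\pm,u_\pm)=\pm2a\|Gu_\pm\|_\Gamma^2-\langle\dot AGu_\pm,Gu_\pm\rangle.$$

For large $a$ these two numbers have opposite signs, so $\Omega$ is nondegenerate on the span of $u_+$ and $u_-$. If $\dot A=0$, then $\Omega(1,1)=0$ and $\Omega(1,t)=\|G1\|_\Gamma^2>0$, so $\Omega$ is nondegenerate on affine functions. ∎

### 6.3. Lower bounds

We use a standard form of Fano's argument. Let $d$ denote Hamming distance.

**Lemma 6.6.** *Let $\alpha^\omega=\alpha^0+\sum_{i=1}^N\omega_i\phi_i$ for $\omega\in\{-1,1\}^N$, and let $\|\cdot\|_\circ$ be $\|\cdot\|$ or $\|\cdot\|_\Gamma$. Suppose that, for some $\eta,\delta>0$ and all $\omega,\omega'$,*

$$n\|\alpha^\omega-\alpha^0\|_\Gamma^2\le\eta\sigma^2N/8,\qquad\|\alpha^\omega-\alpha^{\omega'}\|_\circ^2\ge4\delta^2d(\omega,\omega').$$

*Then every estimator satisfies*

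$$2^{-N}\sum_\omega P_{\alpha^\omega}\big(\|\widehat\alpha-\alpha^\omega\|_\circ^2\le N\delta^2/4\big)\le\eta/2+6/N.$$

**Proof.** Let $\alpha^{\widehat\omega}$ be a vertex nearest to $\widehat\alpha$. The event in question implies $\mathcal E=\{d(\widehat\omega,\omega)\le N/4\}$. Draw $\omega$ uniformly. Let $P$ be the joint law when the data come from $\alpha^\omega$, and $P'$ the joint law when they come from $\alpha^0$.

Hoeffding's inequality gives $P'(\mathcal E)\le e^{-N/8}$. The Kullback-Leibler divergence of $P$ from $P'$ is the mean of $n\|\alpha^\omega-\alpha^0\|_\Gamma^2/(2\sigma^2)$, hence at most $\eta N/16$. By data processing, $P(\mathcal E)N/8\le\eta N/16+\log2$. ∎

*Proof of Theorem 3.1* (i). Let $K=\lceil an^{1/(4s+2)}\rceil$, and let $J$ be the set counted in Theorem 2.1 (iii), so that $N=|J|\ge cK$. Take $\phi_j=\alpha_jv_j$ for $j\in J$, and $\alpha^0=\alpha-\sum_{j\in J}\phi_j$. By Theorem 2.1 (i),

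$$\|\alpha^\omega-\alpha^0\|_\Gamma^2\le\sum_{j>cK}\lambda_j\alpha_j^2\le CK^{-4s-1}.$$

The first condition of Lemma 6.6 therefore holds if $a$ is large. The second holds with $\delta^2=cK^{-2s-2}$ for estimation, and with $\delta^2=cK^{-4s-2}$ for prediction.

Let $O_\omega$ multiply $v_j$ by $\omega_j$ for $j\in J$ and fix the other eigenfunctions. It preserves both norms and the law of $X$. Thus $(O_\omega X,Y)$ follows model (1) with coefficient $O_\omega\alpha=\alpha^\omega$. By (3), the law of the loss is the same at every vertex as at $\alpha$. Lemma 6.6 gives (5) as soon as $N\ge12/\eta$. ∎

*Proof of the lower bound in Theorem 4.1.* Fix a nonzero $\psi\in C_c^\infty(0,1)$ and an integer $m\ge s$. With $k\asymp n^{1/(2p+2s+1)}$, put $\alpha^0=0$ and

$$\phi_i(t)=ak^{-p}\psi^{(m)}(kt-i+1),\qquad i=1,\dots,k.$$

For small $a$, all vertices belong to $C^p(L)$. Any $x$ in the span of the $\phi_i$ satisfies $|x|_{\pm m}\le Ck^{\pm m}\|x\|$, and hence $|x|_{\pm s}\le Ck^{\pm s}\|x\|$ by Hölder's inequality. Since $\|x\|^2\le|x|_s|x|_{-s}$, we get $\|x\|_\Gamma\asymp k^{-s}\|x\|$.

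For small $a$, Lemma 6.6 now applies with $\eta=1$ and $N=k$. The two values of $\delta^2$ are of order $k^{-2p-1}$ and $k^{-2p-2s-1}$, which gives the orders (2). ∎

*Proof of Theorem 3.2.* Suppose that the bound holds, and take $\delta<1/2$ without loss of generality. If $n\lambda_j\alpha_j^2\le\sigma^2/4$, changing the sign of $\alpha_j$ changes the law of the data by at most $1/2$ in total variation, by Pinsker's inequality. The two risks for the $j$th coordinate then have sum at least $\alpha_j^2$, and they are equal by (3). So $\alpha_j^2\le Cn^{-1/2-\delta}$ for all such large $n$.

It follows that $\alpha_j=0$ when $\lambda_j=0$. Taking $n=\lfloor\sigma^2/(4\lambda_j\alpha_j^2)\rfloor$ for the other nonzero coefficients gives $\alpha_j^2\le C\lambda_j^{1+4\delta}$. Moreover $\sum_j\lambda_j^\delta<\infty$, because the eigenvalues of a smooth kernel decrease faster than any power.

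Write the covariance function as $\int e^{it\xi}d\mu(\xi)$, where $\mu$ has moments of all orders. For $\lambda_j>0$, the functions $f_j=\lambda_j^{-1/2}\mathcal Fv_j$ are orthonormal in $L^2(\mu)$ and bounded by $\lambda_j^{-1/2}$. For integers $m,M\ge1$, Jensen's inequality gives

$$\int\xi^{2m}|f_j|^2d\mu\le\Big(\int\xi^{2mM}|f_j|^2d\mu\Big)^{1/M}\le C\lambda_j^{-1/M}.$$

Taking $M\ge1/\delta$ shows that $g=\sum_j\alpha_j\lambda_j^{-1/2}f_j$ satisfies $\xi^mg\in L^2(\mu)$ for every $m$. By the eigenvalue equation, $\alpha(t)=\int e^{it\xi}g\,d\mu$ on $I$.

Differentiate $2m$ times, with $2m>\deg\alpha$, and integrate against $v_j$. This gives $\int\xi^{2m}g\bar f_j\,d\mu=0$ for every $j$, hence $\int\xi^{2m}|g|^2d\mu=0$. So $g$ vanishes $\mu$-almost everywhere off the origin, and $\alpha$ is constant. This is a contradiction. ∎

### 6.4. Upper bounds

Let $\tau_n$ be the smallest $\tau\ge0$ such that $\Gamma\le2\Gamma_n+\tau\,\mathrm{Id}$.

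**Lemma 6.7.** *Assume* (H.1) *and* (H.3). *For large $n$ and $2\le K\le n$,*

$$E\tau_n^2\le Cn^{-4s},\qquad E\widehat\lambda_{K+1}^4\le CK^{-8s},\qquad E\widehat\lambda_K^{-2}\le CK^{4s}.$$

**Proof.** For a centered Gaussian sample in a Hilbert space with covariance $\Sigma$ of norm at most one, the inequality of Koltchinskii and Lounici (2017) gives, for $t\ge1$ and with probability at least $1-e^{-t}$,

$$\|\Sigma_n-\Sigma\|\le C\Big(\sqrt{\frac{\operatorname{tr}\Sigma+t}{n}}+\frac{\operatorname{tr}\Sigma+t}{n}\Big).$$

Apply it to $(\Gamma+\tau\,\mathrm{Id})^{-1/2}X$, for which $\operatorname{tr}\Sigma\le C\tau^{-1/(2s)}$. Take for $\tau$ a large multiple of $n^{-2s}$ and for $t$ a small multiple of $n$. The right side is then at most $1/2$, which implies $\tau_n\le\tau$. Since always $\tau_n\le\lambda_1$, the first bound follows.

By Ky Fan's inequality,

$$\frac K2\,\widehat\lambda_{K+1}\le\sum_{j>K/2}\widehat\lambda_j\le\sum_{j>K/2}\langle\Gamma_nv_j,v_j\rangle.$$

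The last sum has $L^4$ norm at most $C\sum_{j>K/2}\lambda_j\le CK^{1-2s}$. This proves the second bound.

For the third, compress $\Gamma_n$ to the span of $v_1,\dots,v_{2K}$. The $n\times2K$ matrix of standardized scores contains, up to transposition, a $K\times m$ standard Gaussian matrix with $m=\max(n,2K)$. If $\varsigma$ is its least singular value, then $\widehat\lambda_K\ge\lambda_{2K}\varsigma^2/n$. By Halko, Martinsson and Tropp (2011, Proposition A.3),

$$P(\varsigma\le t)\le\Big(\frac{et\sqrt m}{m-K+1}\Big)^{m-K+1}.$$

Thus $P(\varsigma\le t\sqrt m)\le(2et)^{m/2}$ for $2et\le1$. For $m\ge10$ this gives $E\varsigma^{-4}\le Cm^{-2}\le Cn^{-2}$. ∎

Let $\Pi_K$ be the projection on $\widehat v_1,\dots,\widehat v_K$, and put $\Lambda a=\sum_{j\le K}a_j\widehat\lambda_j^{-1/2}\widehat v_j$ for $a\in\mathbb R^K$. Then

$$\widehat\alpha_{PCR}-\alpha=Z-\beta,\qquad\beta=\alpha-\Pi_K\alpha,\qquad Z=\sigma n^{-1/2}\Lambda\zeta,$$

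where $\zeta$ is standard Gaussian given the curves. By the definition of $\tau_n$,

$$\|\beta\|_\Gamma^2\le(2\widehat\lambda_{K+1}+\tau_n)\|\beta\|^2,\qquad\|\Lambda a\|_\Gamma^2\le(2+\tau_n/\widehat\lambda_K)\sum_ja_j^2. \tag{15}$$

Lemma 6.7 gives $E(\tau_n/\widehat\lambda_K)\le C$. The operator $S_k\Lambda$ has rank at most $k+q$, and $S_k$ is bounded for $\|\cdot\|_\Gamma$ by (6). A squared Hilbert-Schmidt norm is at most the rank times the squared operator norm, so

$$E\|Z\|^2\le CK^{2s+1}/n,\qquad E\|Z\|_\Gamma^2\le CK/n,\qquad E\|S_kZ\|_\Gamma^2\le Ck/n. \tag{16}$$

*Proof of the upper bound in Theorem 4.1.* Let $z=S_k(Z-\beta)$. By (6), (15), (16) and $\|\beta\|\le\|\alpha\|$,

$$E\|z\|_\Gamma^2\le C(K^{-2s}+k/n)\le Ck/n,\qquad E\|z\|^2\le Ck^{2s+1}/n.$$

We also have $\|S_k\alpha-\alpha\|\le Ck^{-p}$ (de Boor (1978, Theorem XII.1)), and hence $\|S_k\alpha-\alpha\|_\Gamma\le Ck^{-p-s}$ by (6). The result follows from $\widehat\alpha_{SPCR}-\alpha=z+(S_k\alpha-\alpha)$. ∎

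*Proof of Theorem 3.1* (ii) *and* (iii). Since $P_K\alpha=\Gamma F_K$,

$$\|\beta\|\le\|\alpha-P_K\alpha\|+\widehat\lambda_{K+1}\|F_K\|+\|(\Gamma_n-\Gamma)F_K\|.$$

The last vector is a mean of independent centered terms. Expanding its fourth moment gives

$$E\|(\Gamma_n-\Gamma)F_K\|^4\le Cn^{-2}E\big(\langle X,F_K\rangle^4\|X\|^4\big)\le Cn^{-2}\|F_K\|_\Gamma^4\le CK^{4s}n^{-2}.$$

Put $t_K=\sum_{j>K}\alpha_j^2+K^{-4s}\|F_K\|^2$. By Lemma 6.7, $(E\|\beta\|^4)^{1/2}\le C(t_K+K^{2s}/n)$. With (15), (16) and the Cauchy-Schwarz inequality, this yields

$$E\|\widehat\alpha_{PCR}-\alpha\|^2+K^{2s}E\|\widehat\alpha_{PCR}-\alpha\|_\Gamma^2\le C\big(t_K+K^{2s+1}/n\big).$$

Theorem 2.1 (i) and (12) give $t_K\le CK^{-2\bar p}$, which proves (ii). If $\alpha\in\mathcal N$, the first inequality of (12) gives $t_K=o(K^{-2s-1})$. Taking $K=\lceil\theta_nn^{1/(4s+2)}\rceil$, with $\theta_n\to0$ slowly enough, proves (iii). ∎

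### 6.5. Proof of Proposition 5.1

(i) Here $v_j(t)=\sqrt2\sin(\gamma_jt)$ and $\lambda_j=\gamma_j^{-2}$, with $\gamma_j=(j-1/2)\pi$. Two integrations by parts give $\alpha_j=\sqrt2\,\alpha(0)/\gamma_j+O(j^{-2})$. Repeat the proof of Theorem 3.1 (i) with $J=\{j:K/2<j\le K\}$ and $K=\lceil an^{1/4}\rceil$. Now $\|\alpha^\omega-\alpha^0\|_\Gamma^2\le CK^{-3}$, and $\delta^2$ is of order $K^{-2}$ for estimation and $K^{-4}$ for prediction.

(ii) Put $B_n=\|1-\Pi_K1\|^2$ and $V_n=\sum_{j\le K}\langle1,\widehat v_j\rangle^2/\widehat\lambda_j$. Since $1\in S_{qk}$ and $\alpha$ is constant,

$$E\|\widehat\alpha_{SPCR}-\alpha\|^2\ge E\langle\widehat\alpha_{PCR}-\alpha,1\rangle^2=E\big(\alpha^2B_n^2+\sigma^2V_n/n\big).$$

Let $x=1_{[0,h]}$ with $h=n^{-1/3}$. As $E\langle\Gamma_nx,x\rangle=h^3/3$, we have $\langle\Gamma_nx,x\rangle\le h^3$ with probability at least $2/3$. On this event,

$$h=\langle1-\Pi_K1,x\rangle+\langle\Pi_K1,x\rangle\le(B_nh)^{1/2}+(V_nh^3)^{1/2}.$$

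So $B_n\ge h/4$ or $V_n\ge1/(4h)$, and either case gives the bound.

(iii) We have $\|x\|_\Gamma^2=\int_0^1(\int_t^1x)^2dt\le C|x|_{-1}^2$. The first inequality of (6) uses only this upper bound, so it holds with $s=1$. The second holds by Markov's inequality applied to $t\mapsto\int_t^1z$.

Let $\alpha^*$ be the $\Gamma$-orthogonal projection of $\alpha$ on $S_{qk}$. Then $\|\alpha-\alpha^*\|_\Gamma\le\|\alpha-S_k\alpha\|_\Gamma\le Ck^{-p-1}$. By Gaussianity, $Y-\langle\alpha^*,X\rangle$ is independent of the spline scores of $X$. The mean of an inverse Wishart matrix therefore gives

$$E\|\widehat\alpha_{LS}-\alpha^*\|_\Gamma^2=\big(\sigma^2+\|\alpha-\alpha^*\|_\Gamma^2\big)\frac{k+q}{n-k-q-1}.$$

This proves the prediction bound. Applying the second inequality of (6) to $\widehat\alpha_{LS}-S_k\alpha$ proves the estimation bound. ∎
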